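# Spherical noise reduces the deviation from spherical symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai and Dette (2025) quantify the deviation of a random vector $Y\in\mathbb R^p$ from spherical symmetry by a minimum $L^2$-distance $\mathcal M^2(Y)$ between densities of radius and direction. We ask whether an independent spherical measurement error $Z$ can increase this deviation. The usual data processing argument fails: for $p\ge3$ the error can inflate the underlying squared distance by a factor of order $\sqrt p$, which we determine exactly. Nevertheless, we prove that $\mathcal M^2(Y+Z)\le\mathcal M^2(Y)$ in every dimension $p\geq 2$, without smoothness or moment conditions. The result is critical, since it fails if the radius is replaced by any smaller power. The logarithm of the radius yields a scale invariant measure, which is critical in the same sense for unimodal errors. The proofs rest on a comparison principle for radial Fourier multipliers. As an application, tests for relevant deviations from sphericity keep their level under spherical errors of unknown distribution.

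## 1 Introduction

Spherical symmetry is a basic assumption of multivariate analysis, and many tests of it are available, for example those of Baringhaus (1991), Henze et al. (2014) and Banerjee and Ghosh (2024). Bai and Dette (2025) replace the exact hypothesis by a quantitative one. Their measure $\mathcal M^2(Y)$ is the squared $L^2$-distance from the density of $(|Y|,Y/|Y|)$ to the nearest density of this kind that comes from a spherical law, and they test whether it exceeds a threshold $\Delta$. Exact sphericity is preserved when the data are contaminated by an independent spherical error $Z$. It seems not to have been asked whether the hypothesis $\mathcal M^2\le\Delta$ is preserved too. If it were not, a relevant deviation could be created by a perfectly isotropic measuring device.

In this paper, we answer this question. Monotonicity under symmetric operations is a standard requirement for measures of asymmetry (Marvian and Spekkens, 2014). For measures based on $f$-divergences, or on characteristic functions as in Banerjee and Ghosh (2024), it is immediate, because convolution contracts the underlying distance. In Section 2 we show that the distance behind $\mathcal M^2$ is not contracted, and that $\mathcal M^2(Y+Z)\le\mathcal M^2(Y)$ holds all the same. In Section 3.1 we determine all power transformations of the radius for which such an inequality is true. The choice of Bai and Dette is an endpoint of this range. Statistical consequences are given in Section 3.2.

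Analytically, these are statements about spherical means on $L^2(\mathbb R^p,|y|^a\,dy)$. Duoandikoetxea and Vega (1996) proved that the spherical mean is bounded on this space exactly when $|a|\le p-1$. Ciaurri et al. (2017) obtained two-weight estimates for radial functions, and Basak et al. (2026) found the sharp ranges of off-diagonal estimates. These works leave the constants unspecified, whereas our question is entirely about the constant at the endpoint $a=p-1$. We find the exact norm at this endpoint for $p\ge3$. For all $p\ge2$ and $|a|\le p-1$, we show that the operator is a contraction on the orthogonal complement of the radial functions. The main tool, presented in Section 4, reduces the problem to spherical harmonics of degree one, where Newton's shell theorem applies. All proofs are given in the appendix.

## 2 The measure of deviation under additive noise

Throughout, $p\ge2$ and $|\cdot|$ is the Euclidean norm. We write $dv$ for the area element of $\mathbb S^{p-1}$ and $\omega_{p-1}=2\pi^{p/2}/\Gamma(p/2)$ for its total mass. The vector $\Theta$ is uniformly distributed on $\mathbb S^{p-1}$ and independent of everything else.

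Let $Y$ have a Lebesgue density $f_Y$. Then $(U,V)=(|Y|,Y/|Y|)$ has the density $f(u,v)=u^{p-1}f_Y(uv)$ with respect to $du\,dv$. If $f_U$ is the density of $U$, the measure of Bai and Dette (2025, Proposition 2.1) is

$$\mathcal M^2(Y)=\int_0^\infty\!\!\int_{\mathbb S^{p-1}}\big(f(u,v)-\omega_{p-1}^{-1}f_U(u)\big)^2\,dv\,du\in[0,\infty].$$

By *spherical noise* we mean a vector $Z$ that is independent of $Y$ and has an orthogonally invariant law. It need not have a density. Our main result is proved in Section B.2.

**Theorem 2.1.** *For every $Y$ with a density and every spherical noise $Z$,*

$$\mathcal M^2(Y+Z)\le\mathcal M^2(Y).$$

*If $0<\mathcal M^2(Y)<\infty$, equality holds only if $Z=0$ almost surely.*

To see what is involved, define

$$\|g\|_a^2=\int_{\mathbb R^p}g(y)^2|y|^a\,dy,\qquad \bar g(y)=\mathbb E\,g(|y|\Theta),\qquad T_Zg(x)=\mathbb E\,g(x+Z).$$

The density of $Y+Z$ is $T_Zf_Y$, and $T_Z$ commutes with $g\mapsto\bar g$. Hence

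$$\mathcal M^2(Y)=\|f_Y-\bar f_Y\|_{p-1}^2,\qquad \mathcal M^2(Y+Z)=\|T_Z(f_Y-\bar f_Y)\|_{p-1}^2.\tag{2.1}$$

Noise smooths the density, but it also moves mass outwards, where the weight is larger. The second effect can dominate. Let $D^2(Y,Y')=\|f_Y-f_{Y'}\|^2_{p-1}$ be the squared distance whose minimum over spherical $Y'$ is $\mathcal M^2(Y)$, and put

$$C_p=\frac1{2\pi}\left(\frac{\Gamma(1/4)\,\Gamma(p/2)}{\Gamma(p/2-1/4)}\right)^2 .$$

Then $C_2=1.393\ldots$, $C_3=2$, and $C_p/\sqrt p\to1.479\ldots$ as $p\to\infty$.

**Theorem 2.2.** *For $p\ge3$,*

$$\sup\frac{D^2(Y+Z,\,Y'+Z)}{D^2(Y,Y')}=C_p,$$

*where the supremum is over $Y,Y'$ with $0<D(Y,Y')<\infty$ and over spherical $Z$ independent of both. Moreover, the spherical mean $T_\Theta$ has norm $\sqrt{C_p}$ with respect to $\|\cdot\|_{p-1}$. For $p=2$, the supremum is at least $C_2$.*

We have not determined the supremum for $p=2$, and no other result depends on its value. The lower bounds show that in no dimension can Theorem 2.1 be deduced from a contraction property of $D$.

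One might expect large noise to erase the deviation. For noise of fixed length this is false.

**Proposition 2.1.** *Let $f_v$ be the density of $v^\top Y$, and let $f_*=\omega_{p-1}^{-1}\int f_v\,dv$. If $\mathcal M^2(Y)<\infty$, then*

$$\lim_{R\to\infty}\mathcal M^2(Y+R\Theta)=\omega_{p-1}^{-2}\int_{\mathbb S^{p-1}}\int_{\mathbb R}\big(f_v(u)-f_*(u)\big)^2\,du\,dv .$$

*The limit is positive unless $Y$ is spherical.*

## 3 Other radial scales and statistical applications

### 3.1 Power transformations of the radius

The value of $\mathcal M^2$ depends on the unit of measurement, which suggests transforming the radius. Define $\mathcal M^2_\gamma$ in the same way as $\mathcal M^2$, but from the density of $(U^\gamma/\gamma,V)$ if $\gamma\ne0$, and of $(\log U,V)$ if $\gamma=0$. At the point corresponding to $(u,v)$ this density equals $u^{p-\gamma}f_Y(uv)$. A change of variables gives

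$$\mathcal M_\gamma^2(Y)=\|f_Y-\bar f_Y\|^2_{p-\gamma},\qquad \mathcal M_\gamma^2(cY)=c^{-\gamma}\mathcal M_\gamma^2(Y)\quad(c>0).\tag{3.1}$$

Thus $\mathcal M_1^2=\mathcal M^2$, while $\mathcal M_0^2$ is scale invariant. The latter is finite whenever $|y|^pf_Y(y)$ is bounded.

We call $Z$ *unimodal* if it is distributed as $RB$, where $B$ is uniform on the unit ball and $R\ge0$ is independent of $B$. This covers every density that is a non-increasing function of $|z|$, in particular the spherical Gaussian and $t$-distributions.

**Theorem 3.1.** *Consider the inequality $\mathcal M_\gamma^2(Y+Z)\le\mathcal M_\gamma^2(Y)$.*

*(a) It holds for all $Y$ and all spherical noises if and only if $1\le\gamma\le2p-1$. For every other $\gamma$, the ratio of the two sides is unbounded.*

*(b) It holds for all $Y$ and all unimodal spherical noises if and only if $0\le\gamma\le2p$. For every other $\gamma$, it fails for some $Y$ and some Gaussian noise.*

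Within this family, therefore, $\mathcal M^2$ is the least scale dependent measure that no spherical noise can increase. Full scale invariance is available if the noise is unimodal.

Spherical laws are also closed under marginalization and scale mixing. These operations can be combined with noise.

**Corollary 3.1.** *Let $\gamma\in\{0,1\}$, let $2\le k\le p$, and let $Y^{(k)}$ consist of the first $k$ coordinates of $Y$. Let $A>0$ be a random variable with $\mathbb EA^{-\gamma/2}<\infty$. Let $Z$ be spherical in $\mathbb R^k$, and unimodal if $\gamma=0$. If $Y$, $A$ and $Z$ are independent, then*

$$\omega_{k-1-\gamma}\,\mathcal M_\gamma^2\big(AY^{(k)}+Z\big)\le\big(\mathbb EA^{-\gamma/2}\big)^2\,\omega_{p-1-\gamma}\,\mathcal M_\gamma^2(Y).$$

In particular, none of the three operations increases the unit-free quantity $\omega_{p-1}\mathcal M_0^2$.

### 3.2 Some statistical applications

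Suppose that we observe $X_i=Y_i+Z_i$ for $i=1,\dots,n$. All $2n$ vectors are independent, the $Y_i$ are copies of $Y$, and the $Z_i$ are spherical with unknown laws. We wish to test

$$H_0^{\rm rel}:\mathcal M^2(Y)\le\Delta\qquad\text{versus}\qquad H_1^{\rm rel}:\mathcal M^2(Y)>\Delta .$$

By Theorem 2.1, the law of each $X_i$ satisfies the null hypothesis whenever that of $Y$ does. Hence no deconvolution is needed to control the level.

There is also a finite sample statement. Let $K\ge0$ be a bounded symmetric kernel with integral one. Let $L_\kappa(t)\propto e^{\kappa t}$ be normalized by $\int L_\kappa(v^\top v')\,dv'=1$. With $U_i=|X_i|$ and $V_i=X_i/|X_i|$, the estimator of Bai and Dette (without bias correction) is

$$\hat{\mathcal M}_n^2=\frac1{n(n-1)}\sum_{i\ne j}\frac1hK\Big(\frac{U_i-U_j}h\Big)\Big\{L_\kappa(V_i^\top V_j)-\omega_{p-1}^{-1}\Big\}.\tag{3.2}$$

**Corollary 3.2.** *For all $n\ge2$, $h,\kappa>0$ and $\alpha\in(0,1)$, and even if the laws of the $Z_i$ differ, we have $\mathbb E\hat{\mathcal M}_n^2\le\mathcal M^2(Y)$ and*

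$$\mathbb P\left(\mathcal M^2(Y)\ge\hat{\mathcal M}_n^2-\frac{L_\kappa(1)\sup K}{h}\sqrt{\frac{\log(1/\alpha)}{n-1}}\right)\ge1-\alpha .$$

*If the $Z_i$ are unimodal, the same holds for $\mathcal M_0^2(Y)$ with $\log U_i$ in place of $U_i$.*

**Remark 3.1.**

(a) The pivotal test of Bai and Dette rejects if $\hat{\mathcal M}_n^2>\Delta+q_{1-\alpha}\hat V_n$. Here $\hat V_n$ is a self-normalizer, and $q_{1-\alpha}$ is a quantile of the continuous limit law of $(\hat{\mathcal M}_n^2-\mathbb E\hat{\mathcal M}_n^2)/\hat V_n$. Whenever this convergence holds for the observed sample (see their Theorem 4.1), Corollary 3.2 shows that the test has asymptotic level at most $\alpha$ for the unobserved $Y$. No condition on the smoothing bias is needed for this.

(b) Equivalence tests, whose null hypothesis is $\mathcal M^2(Y)\ge\Delta$, are not protected. If $0<\mathcal M^2(Y)=\Delta$, then by Theorem 2.1 every non-trivial spherical noise moves the observed law into the alternative.

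## 4 A comparison principle for spherical harmonics

For a bounded measurable $m:(0,\infty)\to\mathbb R$, let $T_m$ be the Fourier multiplier with symbol $m(|\xi|)$. If $m(|\xi|)$ is the characteristic function of $Z$, then $T_m=T_Z$.

Fix a real spherical harmonic $S$ of degree $\ell$ with $\int S^2\,dv=1$. Let $E_\ell$ be the space of real functions in $L^2(\mathbb R^p)$ of the form $\psi(|y|)S(y/|y|)$. It is invariant under $T_m$. For $a\in\mathbb R$ put

$$N_\ell(m,a)=\sup\big\{\|T_mg\|_a:\ g\in E_\ell,\ \|g\|_a\le1\big\}\in[0,\infty].$$

Let $E_{\ell,a}$ be the Hilbert space of all functions of the same form with $\|g\|_a<\infty$. If $N_\ell(m,a)\le1$, then $T_m$ extends to a contraction of $E_{\ell,a}$. We call a contraction *strict* if it shortens every non-zero vector.

**Theorem 4.1.** *Let $\ell\ge0$ and $0<|a|<p+2\ell$. Then*

$$N_{\ell+1}(m,a)\le N_\ell(m,a).$$

*If $T_m$ is a strict contraction of $E_{\ell,a}$, it is a strict contraction of $E_{\ell+1,a}$.*

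For $a=0$, all the $N_\ell$ equal $\operatorname{ess\,sup}|m|$. Thus, for $|a|<p$, the norm of any real radial multiplier on $L^2(|y|^a\,dy)$ equals its norm on radial functions. For $|a|<p+2$, its norm on functions with $\bar g=0$ equals its norm in degree one. This is the difference between Theorem 2.2, which concerns $N_0$, and Theorem 2.1, which concerns $N_1$.

**Remark 4.1.** Multipliers for Hankel transforms of different orders are classically compared, up to constants, by transplantation (Guy, 1960; Stempak and Trebels, 1997; Ciaurri, 2025). Rubio de Francia (1989) transferred weighted $L^2$-bounds from the line to radial multipliers in $\mathbb R^p$, which covers power weights with $|a|<1$. For power symbols, the sharp constants in each degree are explicit (Yafaev, 1999). We are not aware of an earlier comparison with constant one for arbitrary symbols in the range of Theorem 4.1.

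The proof combines two known ideas. Ratios of solutions of a three-term recurrence can be read as first passage generating functions (Karlin and McGregor, 1959). Multiplying a reproducing kernel by a positive definite kernel does not increase multiplier norms (see Paulsen and Raghupathi, 2016).

## A Preliminary technical results

Put $\mu=\ell+p/2-1\geq0$. We use the Bochner–Hecke formula (Stein and Weiss, 1971, Chapter IV) in the following form. The map

$$G_\ell\Phi(rv)=r^{1-p/2}S(v)\int_0^\infty\Phi(\rho)J_\mu(r\rho)\,d\rho$$

is unitary from $L^2((0,\infty),d\rho/\rho)$ onto $E_\ell$. The unitary Fourier transform of $G_\ell\Phi$ at $\rho v$ is $(-i)^\ell\rho^{-p/2}\Phi(\rho)S(v)$. Consequently,

$$T_mG_\ell\Phi=G_\ell(m\Phi),\qquad \|G_\ell\Phi\|_a^2=\int_0^\infty\Big(\int_0^\infty\Phi(\rho)J_\mu(r\rho)\,d\rho\Big)^2r^{1+a}\,dr.\tag{A.1}$$

An element of $E_\ell$ is called a *test function* if $\psi\in C_c^\infty(0,\infty)$.

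**Lemma A.1.** *The number $N_\ell(m,a)$ depends on $p$, $\ell$ and $S$ only through $\mu$. It can be computed on test functions, and $N_\ell(m,a)=N_\ell(m,-a)$.*

*Proof.* The first claim follows from (A.1). For the second, approximate $g$ by test functions $g_n$ in $\|\cdot\|_0+\|\cdot\|_a$. A subsequence of $T_mg_n$ converges to $T_mg$ almost everywhere, and Fatou's lemma applies.

For the third claim, note that

$$N_\ell(m,a)=\sup\Big\{\int (T_mg)\,g'\,dy:\ g,g'\in E_\ell,\ \|g\|_a\le1,\ \|g'\|_{-a}\le1\Big\}.$$

One inequality is Cauchy–Schwarz. For the other, take $g'$ proportional to $|y|^a(T_mg)\mathbf 1\{1/n\le|y|\le n\}$ and let $n\to\infty$. Since $T_m$ is self-adjoint on $L^2$, the right side is even in $a$. ∎

**Lemma A.2.** *Let $Z$ be spherical with characteristic function $m(|\xi|)$.*

*(i) $N_1(m,a)\le1$ for $|a|\le p-1$. If $\mathbb P(Z\ne0)>0$, then $T_Z$ is a strict contraction of $E_{1,p-1}$.*

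*(ii) If $Z$ is unimodal, then $N_1(m,a)\le1$ for $|a|\le p$.*

*Proof.* By Lemma A.1 we may assume $a\ge0$. Both parts are applications of Schur's test.

(i) The function $\phi(w)=w_1/|w|^p$ is harmonic away from the origin. We claim that

$$\mathbb E\,|\phi(re_1+R\Theta)|\le r^{1-p}\qquad(r>0,\ R\ge0,\ R\ne r).\tag{A.2}$$

If $R<r$, then $\phi(re_1+R\Theta)>0$, and the mean value property gives equality. If $R>r$, we use

$$|re_1+R\Theta|=|Re_1+r\Theta|,\qquad (R+r\Theta_1)\pm(r+R\Theta_1)=(R\pm r)(1\pm\Theta_1)\ge0 .$$

These relations show that $|\phi(re_1+R\Theta)|\le\phi(Re_1+r\Theta)$. The right side has mean $R^{1-p}<r^{1-p}$, which proves (A.2).

Let $W=re_1+Z$ and $c=W_1/|W|$, where $r>0$ is not an atom of $|Z|$. Conditioning on $|Z|$ and using $c^2\le|c|$, we obtain

$$\mathbb E\big[c^2|W|^{1-p}\big]\le\mathbb E|\phi(W)|\le r^{1-p}.$$

The first inequality is strict if $\mathbb P(Z\ne0)>0$, because then $0<|c|<1$ with positive probability. Since $c^2|W|^{-a}\le(c^2|W|^{1-p})^{a/(p-1)}$, Jensen's inequality yields

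$$\eta(r):=r^a\,\mathbb E\big[c^2|W|^{-a}\big]\le1 .$$

Take $S(v)$ proportional to $v_1$. The vector field $\psi(|y|)y/|y|$ is equivariant under all orthogonal maps, and so is its image under $T_Z$. The image is therefore $\tilde\psi(|x|)x/|x|$, with $\tilde\psi(r)=\mathbb E[c\,\psi(|W|)]$. By the Cauchy–Schwarz inequality,

$$r^a\tilde\psi(r)^2\le\eta(r)\,\mathbb E\big[|W|^a\psi(|W|)^2\big].$$

Integration gives

$$\int|x|^a\tilde\psi(|x|)^2dx\le\int\eta(|x|)\,\mathbb E\big[|x+Z|^a\psi(|x+Z|)^2\big]dx\le\int|y|^a\psi(|y|)^2dy .$$

This argument applies to every element of $E_{1,a}$. If $a=p-1$ and $\mathbb P(Z\ne0)>0$, then $\eta<1$ almost everywhere, so the last inequality is strict for $\psi\ne0$.

(ii) The first $p$ coordinates of a uniform point of $\mathbb S^{p+1}$ are uniform on the unit ball. Hence $m(|\xi|)$, $\xi\in\mathbb R^{p+2}$, is the characteristic function of a spherical vector $Z'$ in $\mathbb R^{p+2}$. Degree one in dimension $p$ and degree zero in dimension $p+2$ both have $\mu=p/2$. By Lemma A.1 it suffices to show that $T_{Z'}$ contracts $L^2(\mathbb R^{p+2},|y|^a\,dy)$.

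For $0\le a\le p$, the function $|y|^{-a}$ is superharmonic in $\mathbb R^{p+2}$, so $\mathbb E|x+Z'|^{-a}\le|x|^{-a}$. By Cauchy–Schwarz,

$$|x|^a\big(T_{Z'}g(x)\big)^2\le\mathbb E\big[|x+Z'|^ag(x+Z')^2\big].$$

Integrating over $x$ completes the proof. ∎

**Lemma A.3.** *Let $\mu\ge0$ and $0<s<\mu+1$. For $\lambda\ge\mu$ and $z>1$ put*

$$F_\lambda(z)=\int_0^\infty x^{-s}e^{-zx}I_\lambda(x)\,dx,$$

*where $I_\lambda$ is the modified Bessel function. There are numbers $\pi_n\ge0$, not depending on $z$, such that*

$$F_{\mu+1}(z)=F_\mu(z)\sum_{n\ge1}\pi_nz^{-n}.$$

*Proof.* The integrals converge, because $I_\lambda(x)=O(x^\lambda)$ at zero and $I_\lambda(x)=O(e^x)$ at infinity. We use the relations

$$2I_\lambda'=I_{\lambda-1}+I_{\lambda+1},\qquad \frac{2\lambda}x I_\lambda=I_{\lambda-1}-I_{\lambda+1},\qquad 0<I_\lambda\le I_\mu$$

(Olver et al., 2010, §§10.29 and 10.37). For $\lambda\ge\mu+1$, the function $x^{-s}e^{-zx}I_\lambda(x)$ vanishes at $0$ and at $\infty$. Integrating its derivative gives

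$$zF_\lambda(z)=\frac{\lambda-s}{2\lambda}F_{\lambda-1}(z)+\frac{\lambda+s}{2\lambda}F_{\lambda+1}(z).\tag{A.3}$$

The two coefficients are positive and sum to one. Let $(\xi_n)$ be the Markov chain that starts at $\mu+1$ and moves from $\lambda$ to $\lambda\pm1$ with probability $(\lambda\pm s)/(2\lambda)$. Stop it at the first time $\tau$ at which it reaches $\mu$.

By (A.3), $z^{-(n\wedge\tau)}F_{\xi_{n\wedge\tau}}(z)$ is a martingale. It is bounded by $F_\mu(z)$ and converges to $z^{-\tau}F_\mu(z)\mathbf 1\{\tau<\infty\}$. Taking expectations proves the claim with $\pi_n=\mathbb P(\tau=n)$. ∎

Let $\mathcal Rg(u,v)=\int_{v^\perp}g(uv+z)\,dz$ be the Radon transform. We write $\|\mathcal Rg\|$ for its norm in $L^2(\mathbb R\times\mathbb S^{p-1})$.

**Lemma A.4.** *If $g$ is continuous with compact support and $a\in\mathbb R$, then*

$$\lim_{R\to\infty}R^{p-1-a}\,\|T_{R\Theta}g\|_a^2=\omega_{p-1}^{-2}\|\mathcal Rg\|^2 .$$

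*Proof.* Let $g$ vanish outside $\{|y|\le r_0\}$. For $u>-R$, the value $T_{R\Theta}g((R+u)v)$ is the mean of $g$ over the sphere of radius $R$ about $(R+u)v$. It vanishes if $|u|>r_0$. If $|u|\le r_0$ and $R$ is large, the part of this sphere in the support of $g$ lies in the graph

$$\Big\{z+\big(u+R-\sqrt{R^2-|z|^2}\big)v:\ z\perp v,\ |z|\le r_0\Big\},$$

whose area element is $R(R^2-|z|^2)^{-1/2}dz$. Hence $\omega_{p-1}R^{p-1}T_{R\Theta}g((R+u)v)\to\mathcal Rg(u,v)$ uniformly. Now square and integrate against $(R+u)^{a+p-1}du\,dv$. ∎

The density of $\Theta_1$ is proportional to $(1-t^2)^{(p-3)/2}$. A beta integral gives

$$c_p:=\mathbb E|\Theta_1|^{-1/2}=\frac{\Gamma(1/4)\Gamma(p/2)}{\sqrt\pi\,\Gamma(p/2-1/4)},\qquad C_p=\frac{c_p^2}2 .$$

We have $c_3=2$, and $c_p$ increases with $p$ by the log-convexity of $\Gamma$.

**Lemma A.5.** *Let $p\ge3$. For $|x|\notin\{0,1\}$ and $y\ne0$,*

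$$\mathbb E|x+\Theta|^{1/2-p}\le\frac{c_p}2\,|x|^{1-p}\,\big||x|-1\big|^{-1/2},\tag{A.4}$$

$$\mathbb E\,\big||y+\Theta|-1\big|^{-1/2}\le c_p\,|y|^{-1/2}.\tag{A.5}$$

*Proof.* The function $q\mapsto\mathbb E(1+2q\Theta_1+q^2)^{-b}$ is holomorphic for $|q|<1$. By Pizzetti's expansion of spherical means, its coefficient of $q^{2n}$ is the value of $(\nabla^2)^n|y|^{-2b}$ at $e_1$, divided by $4^nn!\,(p/2)_n$. That value is $4^n(b)_n(b-p/2+1)_n$. Taking $b=p/2-1/4$ and applying Euler's transformation, we get for $0\le q<1$

$$\mathbb E|e_1+q\Theta|^{1/2-p}={}_2F_1\big(\tfrac p2-\tfrac14,\tfrac34;\tfrac p2;q^2\big)=\frac{P(q)}{\sqrt{1-q^2}},\qquad P(q)={}_2F_1\big(\tfrac14,\tfrac p2-\tfrac34;\tfrac p2;q^2\big).$$

The series $P$ has non-negative coefficients, so it is convex on $[0,1]$. We have $P(0)=1\le c_p/2$. Gauss's summation formula and $\Gamma(1/4)\Gamma(3/4)=\pi\sqrt2$ give $P(1)=c_p/\sqrt2$. Therefore $P$ lies below the concave function $\frac{c_p}2\sqrt{1+q}$, and

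$$\mathbb E|e_1+q\Theta|^{1/2-p}\le\tfrac{c_p}2(1-q)^{-1/2}.$$

For $|x|<1$, (A.4) follows with $q=|x|$, since $|qe_1+\Theta|=|e_1+q\Theta|$ and $|x|^{1-p}\ge1$. For $|x|>1$, it follows with $q=1/|x|$ by homogeneity.

For (A.5), take $y=re_1$ and $0<t<1$. On the event $\big||y+\Theta|-1\big|\le rt$ we have

$$|1-rt|\le|y+\Theta|\le1+rt .$$

If $rt>1$, the lower bound holds because $|y+\Theta|\ge r-1$. As $|y+\Theta|^2=1+r^2+2r\Theta_1$, the event confines $\Theta_1$ to an interval of length $2t$. For $p\ge3$ the density of $\Theta_1$ is symmetric and unimodal, so the event has probability at most $\mathbb P(|\Theta_1|\le t)$. Thus $\big||y+\Theta|-1\big|$ is stochastically larger than $r|\Theta_1|$, and (A.5) follows. ∎

## B Proof of main results

### B.1 Proof of Theorem 4.1

By Lemma A.1, the norms are even in $a$. Strictness is also unaffected by the sign of $a$. Indeed, the extensions of $T_m$ to $E_{\ell,a}$ and $E_{\ell,-a}$ are adjoint under the $L^2$-pairing. A Hilbert space contraction $T$ is strict if and only if $T^*$ is, because $\|Tx\|=\|x\|$ implies $T^*Tx=x$. We may therefore assume that $a=-2s$ with $0<s<\mu+1$, and that $N_\ell(m,a)<\infty$.

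Let $\mathcal B$ consist of the real $\Phi\in L^2(d\rho/\rho)$ with $\int\rho^j|\Phi|\,d\rho<\infty$ for all $j\ge0$. This class is closed under multiplication by bounded functions. Test functions are Schwartz functions, so each test function of degree $\ell+1$ equals $G_{\ell+1}\Phi$ for some $\Phi\in\mathcal B$.

**Step 1: a kernel representation.** Let $\Phi\in\mathcal B$. We have $|J_\mu(x)|\le\min\{1,(x/2)^\mu/\Gamma(\mu+1)\}$. The inner integral in (A.1) is therefore $O(r^\mu)$ at zero, and it belongs to $L^2(r\,dr)$. Hence $\|G_\ell\Phi\|_a<\infty$.

Insert $r^{-2s}=\Gamma(s)^{-1}\int_0^\infty t^{s-1}e^{-tr^2}dt$ into (A.1), and use Weber's formula (Watson, 1944, §13.31),

$$\int_0^\infty e^{-tr^2}J_\mu(r\rho)J_\mu(r\sigma)\,r\,dr=\frac1{2t}\,e^{-(\rho^2+\sigma^2)/(4t)}I_\mu\Big(\frac{\rho\sigma}{2t}\Big).$$

The substitution $x=\rho\sigma/(2t)$ gives

$$\|G_\ell\Phi\|_a^2=\frac{2^{-s}}{\Gamma(s)}\iint\Phi(\rho)\Phi(\sigma)(\rho\sigma)^{s-1}F_\mu(z)\,d\rho\,d\sigma,\qquad z=\frac{\rho^2+\sigma^2}{2\rho\sigma}.\tag{B.1}$$

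For fixed $t$, the interchange of integrals is justified by $\Phi\in L^1$. For the $t$-integral, Tonelli's theorem first proves (B.1) for $|\Phi|\in\mathcal B$. This shows absolute convergence, and Fubini's theorem then applies to $\Phi$. The same formula holds for $G_{\ell+1}$ with $F_{\mu+1}$.

**Step 2: degree $\ell+1$ as a mixture of copies of degree $\ell$.** For $n\ge1$ and $t>0$, the function $w_{n,t}(\rho)=\rho^ne^{-t\rho^2}$ is bounded, and

$$z^{-n}=\frac{2^n}{(n-1)!}\int_0^\infty t^{n-1}w_{n,t}(\rho)\,w_{n,t}(\sigma)\,dt .$$

Define a measure $\nu$ on pairs $(n,t)$ by $\nu(\{n\}\times dt)=\pi_n2^nt^{n-1}dt/(n-1)!$. Lemma A.3 then reads

$$F_{\mu+1}(z)=F_\mu(z)\int w_{n,t}(\rho)\,w_{n,t}(\sigma)\,d\nu\qquad(\rho\ne\sigma).$$

Substitute this into (B.1) for $G_{\ell+1}$, again first for $|\Phi|$. We obtain

$$\|G_{\ell+1}\Phi\|_a^2=\int\|G_\ell(w_{n,t}\Phi)\|_a^2\,d\nu\qquad(\Phi\in\mathcal B).\tag{B.2}$$

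**Step 3: conclusion.** Multiplication by $m$ commutes with multiplication by $w_{n,t}$. Applying (B.2) to $m\Phi$ and to $\Phi$ gives

$$\|T_mG_{\ell+1}\Phi\|_a^2=\int\|T_mG_\ell(w_{n,t}\Phi)\|_a^2\,d\nu\le N_\ell(m,a)^2\,\|G_{\ell+1}\Phi\|_a^2 .$$

By Lemma A.1, this proves $N_{\ell+1}(m,a)\le N_\ell(m,a)$.

Now suppose that $T_m$ is a strict contraction of $E_{\ell,a}$. By (B.2), the map $G_{\ell+1}\Phi\mapsto(G_\ell(w_{n,t}\Phi))_{n,t}$ extends to an isometry $\mathcal J$ from $E_{\ell+1,a}$ into $L^2(\nu;E_{\ell,a})$. By continuity, $(\mathcal JT_mg)_{n,t}=T_m(\mathcal Jg)_{n,t}$ for $\nu$-almost all $(n,t)$. If $g\ne0$, then $(\mathcal Jg)_{n,t}\ne0$ on a set of positive measure, and $T_m$ shortens each of these vectors. Hence $\|T_mg\|_a<\|g\|_a$. ∎

### B.2 Proof of Theorems 2.1 and 3.1

Put $a=p-\gamma$. The ranges in Theorem 3.1(a) and (b) are $|a|\le p-1$ and $|a|\le p$.

**The inequalities.** Let $(S_j)$ be an orthonormal basis of $L^2(\mathbb S^{p-1})$ consisting of real spherical harmonics. For $g\in L^1(\mathbb R^p)$ put $g_j(rv)=S_j(v)\int g(rv')S_j(v')\,dv'$. The map $g\mapsto g_j$ is bounded on $L^1$. It commutes with $T_Z$ on $L^2$, and hence on $L^1$. Parseval's identity on each sphere gives

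$$\|g\|_a^2=\sum_j\|g_j\|_a^2,\qquad\|T_Zg\|_a^2=\sum_j\|T_Zg_j\|_a^2 .$$

Suppose that $\bar g=0$ and $\|g\|_a<\infty$, so that only degrees $\ell\ge1$ occur. Let $|a|\le p-1$, or let $|a|\le p$ and $Z$ be unimodal. Since $|a|<p+2$, Lemma A.2 and Theorem 4.1 give $N_\ell(m,a)\le1$ for all $\ell\ge1$. (For $a=0$ this is just $|m|\le1$.)

The truncations $g_j\mathbf 1\{1/n\le|y|\le n\}$ lie in $L^2$ and converge to $g_j$ both in $L^1$ and in $\|\cdot\|_a$. The extension of $T_m$ to $E_{\ell,a}$ therefore maps $g_j$ to $T_Zg_j$. Summing over $j$, we find

$$\|T_Zg\|_a\le\|g\|_a\qquad(g\in L^1,\ \bar g=0).\tag{B.3}$$

If $a=p-1$ and $\mathbb P(Z\ne0)>0$, the same two results show that every non-zero $g_j$ is shortened. Then (B.3) is strict whenever $0<\|g\|_a<\infty$. Taking $g=f_Y-\bar f_Y$ and using (2.1) and (3.1) proves Theorem 2.1 and the sufficiency in Theorem 3.1.

**Necessity.** Let $g$ be a test function of degree one, and let $\varphi$ be the standard normal density. For small $\varepsilon>0$, $f_Y=\varphi+\varepsilon g$ is a density with $f_Y-\bar f_Y=\varepsilon g$. It therefore suffices to find counterexamples to (B.3) among test functions.

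(a) Let $m$ correspond to $Z=R\Theta$. By dilation, $N_1(m,a)$ does not depend on $R>0$. The Radon transform is injective, so Lemma A.4 shows that $N_1(m,a)=\infty$ for $a>p-1$. By Lemma A.1, the same holds for $a<1-p$, and the ratio is unbounded on test functions.

(b) Let $g(rv)=r^{-b}\zeta(\log r)S(v)$, where $b=(p-2+a)/2$, $\zeta\in C_c^\infty(\mathbb R)$, and $S$ has degree one. Then

$$\nabla^2g(rv)=r^{-b-2}\Big(\zeta''-a\zeta'+\frac{a^2-p^2}4\zeta\Big)(\log r)\,S(v),$$

and hence

$$\int|y|^ag\,\nabla^2g\,dy=\frac{a^2-p^2}4\int\zeta^2-\int(\zeta')^2 .$$

If $|a|>p$, this is positive for a sufficiently dilated $\zeta$. Let $Z\sim\mathcal N(0,2t\,\mathrm{Id})$. Then $(T_Zg-g)/t\to\nabla^2g$ uniformly as $t\downarrow0$. For small $t$ it follows that

$$\|T_Zg\|_a^2\ge\|g\|_a^2+2\int|y|^ag\,(T_Zg-g)\,dy>\|g\|_a^2 .\qquad∎$$

### B.3 Proof of Theorem 2.2

**Upper bound.** Let $p\ge3$. By the Cauchy–Schwarz inequality and (A.4),

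$$|x|^{p-1}\big(T_\Theta g(x)\big)^2\le\frac{c_p}2\,\big||x|-1\big|^{-1/2}\,\mathbb E\big[|x+\Theta|^{p-1/2}g(x+\Theta)^2\big].$$

Integrate over $x$, substitute $y=x+\Theta$, and apply (A.5). This gives $\|T_\Theta g\|_{p-1}^2\le C_p\|g\|^2_{p-1}$. Dilation and Minkowski's inequality extend the bound to every spherical $Z$.

**Lower bound.** Let $p\ge2$. We use the standard approximate extremals for the sharp Pitt inequality (Herbst, 1977; Beckner, 1995), together with the formula

$$\int_{\mathbb R^d}(1+|z|^2)^{-b}\,dz=\pi^{d/2}\,\frac{\Gamma(b-d/2)}{\Gamma(b)}\qquad(b>d/2).\tag{B.4}$$

Let $g_n(y)=|y|^{1/2-p}\zeta_n(|y|)$, where $\zeta_n$ is continuous and $\mathbf 1_{[1,n]}\le\zeta_n\le\mathbf 1_{[1/2,2n]}$. Then $\|g_n\|_{p-1}^2\le\omega_{p-1}\log(4n)$. For $\Lambda>1$ and $1\le|u|\le n/\Lambda$,

$$\mathcal Rg_n(u,v)\ge B_\Lambda|u|^{-1/2},\qquad B_\Lambda=\int_{\{z\in\mathbb R^{p-1}:\,1+|z|^2\le\Lambda^2\}}(1+|z|^2)^{1/4-p/2}\,dz .$$

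Lemma A.4 now yields

$$\lim_{R\to\infty}\frac{\|T_{R\Theta}g_n\|_{p-1}^2}{\|g_n\|_{p-1}^2}\ge\frac{2B_\Lambda^2}{\omega_{p-1}^2}\cdot\frac{\log(n/\Lambda)}{\log(4n)} .$$

By (B.4), $B_\Lambda\to\omega_{p-1}c_p/2$. The right side therefore tends to $C_p$ as $n\to\infty$ and then $\Lambda\to\infty$. By dilation, $T_\Theta$ has norm at least $\sqrt{C_p}$.

To pass to differences of densities, fix $n$ and $R$. Let $f_Y$ be proportional to $g_n$, and let $Y'=\lambda Y$. As $\lambda\to\infty$, both $f_{Y'}$ and $T_{R\Theta}f_{Y'}$ are $O(\lambda^{-p})$ and are supported in a ball of radius $O(\lambda)$. Their squared norms are thus $O(1/\lambda)$. With $Z=R\Theta$, the ratio in the theorem converges to $\|T_{R\Theta}g_n\|_{p-1}^2/\|g_n\|_{p-1}^2$. ∎

### B.4 Proof of Proposition 2.1

Let $g=f_Y-\bar f_Y$, so that $\mathcal Rg(u,v)=f_v(u)-f_*(u)$. Choose continuous compactly supported $g_n$ that converge to $g$ in $L^1$ and in $\|\cdot\|_{p-1}$. Replacing $g_n$ by $g_n-\bar g_n$, we may assume $\bar g_n=0$.

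Lemma A.4 and (B.3) give $\|\mathcal R(g_n-g_k)\|\le\omega_{p-1}\|g_n-g_k\|_{p-1}$. Since $\mathcal Rg_n\to\mathcal Rg$ in $L^1$, the convergence also holds in $L^2$. By (B.3), $\|T_{R\Theta}(g-g_n)\|_{p-1}\to0$ uniformly in $R$. Hence Lemma A.4 with $a=p-1$ extends to $g$. The limit vanishes only if $g=0$, because $\mathcal R$ is injective on $L^1$. ∎

### B.5 Proof of Corollaries 3.1 and 3.2

*Corollary 3.1.* Theorem 3.1 in dimension $k$ removes $Z$. Minkowski's inequality and (3.1) give

$$\mathcal M_\gamma(AY^{(k)})\le\mathbb EA^{-\gamma/2}\,\mathcal M_\gamma(Y^{(k)}).$$

For $k<p$, let $g=f_Y-\bar f_Y$, write $y=(x,z)\in\mathbb R^k\times\mathbb R^{p-k}$, and put $g^{(k)}(x)=\int g(x,z)\,dz$. By Cauchy–Schwarz and (B.4),

$$g^{(k)}(x)^2\le\int|y|^{\gamma-p}dz\int|y|^{p-\gamma}g(y)^2dz=\frac{\omega_{p-1-\gamma}}{\omega_{k-1-\gamma}}\,|x|^{\gamma-k}\int|y|^{p-\gamma}g(y)^2dz .$$

The function $g^{(k)}$ differs from the density of $Y^{(k)}$ by a radial function, so $\mathcal M_\gamma(Y^{(k)})\le\|g^{(k)}\|_{k-\gamma}$. Multiplying the last display by $|x|^{k-\gamma}$ and integrating completes the proof. ∎

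*Corollary 3.2.* We may assume $\mathcal M^2(Y)<\infty$. Let $d_i(u,v)$ be the density of $(U_i,V_i)$ minus its average over $v$. The factor in braces in (3.2) integrates to zero in either direction variable, and $\int d_i\,dv=0$. The expectation of the $(i,j)$ summand is therefore

$$\int d_i(u,v)\,d_j(u',v')\,\frac1hK\Big(\frac{u-u'}h\Big)L_\kappa(v^\top v')\,du\,dv\,du'\,dv' .$$

The kernel here is non-negative, and its integral over either pair of variables is at most one. By Cauchy–Schwarz and Theorem 2.1, the expectation is at most $\mathcal M(X_i)\mathcal M(X_j)\le\mathcal M^2(Y)$.

The summands take values in an interval of length $b=L_\kappa(1)\sup K/h$. Hoeffding's inequality for $U$-statistics of independent variables (Hoeffding, 1963, Section 5a) gives

$$\mathbb P\big(\hat{\mathcal M}_n^2-\mathbb E\hat{\mathcal M}_n^2\ge t\big)\le\exp\big(-2\lfloor n/2\rfloor t^2/b^2\big).$$

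Since $2\lfloor n/2\rfloor\ge n-1$, the confidence bound follows. For $\mathcal M_0^2$, use the density of $(\log U_i,V_i)$ and Theorem 3.1(b). ∎
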